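# When Does Mean Field Control Approximate Cooperative MARL with Non-Uniform Interaction? A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-Field Control (MFC) replaces a cooperative Multi-Agent Reinforcement Learning (MARL) problem by a deterministic recursion on distributions. Mondal, Aggarwal and Ukkusuri state that, for affine rewards and any doubly stochastic interaction matrix, this replacement changes the value of a policy by $\mathcal{O}([\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|}]/\sqrt N)$. Here $N$ is the number of agents, and $\mathcal X,\mathcal U$ are their state and action spaces. We show that the statement is false as printed. Its published proof treats a different model, in which the matrix enters the rewards but not the policies or transitions. For that model we obtain the full bound, with smaller constants, from one coupling and one variance computation. The same argument gives a corrected bound for the printed model in terms of the row norms of the matrix and the initial placement of the agents. A lower bound shows that both quantities are needed.

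## 1 Introduction

Planning for a large team of agents is hard because the joint state space is exponential in the size of the team. MFC avoids this space by following only the distribution of the agents' states. When each agent responds to the whole population with equal weights, the resulting error is of order $1/\sqrt N$ [Gu et al., 2021; Mondal et al., 2022b].

On a network, each agent responds to its own weighted neighbourhood. The main theorem of Mondal et al. [2022a] asserts that the rate $1/\sqrt N$ survives for every doubly stochastic matrix (DSM) of weights, provided the reward is affine in the distributions. Affine rewards do allow the weights to be averaged out of the total reward. They do not remove the weights from the dynamics. This article gives a short proof of the part of the theorem that is true and repairs the rest.

### 1.1 Contributions

We do not prove Theorem 1 of Mondal et al. [2022a] in its printed form, because it has a counterexample with two states and one action (Example 1). We prove a single bound, Theorem 1 below, with two consequences.

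First, it gives the published inequality for the model that the published proof analyses (Corollary 1). The assumptions and the range of discount factors are unchanged, the DSM is arbitrary, and the bound is smaller.

Second, it gives a valid inequality for the printed model. Theorem 2 shows that its dependence on the matrix and the initial states is optimal up to constants.

The published proof uses seven lemmas. Three establish Lipschitz continuity of the mean-field action, transition and reward maps. Three bound one-step sampling errors, through four conditional applications of the seventh, a concentration inequality. We use none of them. We pair each agent with a *shadow* that is driven by the deterministic mean-field flow, and we count the pairs that disagree. The shadows are independent, so one variance computation suffices. Their expected average reward is exactly the MFC reward, so the reward needs no concentration estimate. The complete proof is Appendix A.

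### 1.2 Related Works

**MFC as an Approximation to MARL:** Mondal et al. [2022b, 2023] treat several classes of agents and a shared global state. They also combine continuity of the mean-field maps with one-step sampling estimates. Bayraktar and Kara [2024] compare optimal values through Lipschitz continuity of the mean-field value function. We know of no earlier correction or shorter proof of the non-uniform theorem.

**Coupling Methods:** Comparing interacting particles with independent copies is the classical method of Sznitman [1991], and Delattre et al. [2016] apply it on graphs. The closest argument to ours is that of Motte and Pham [2022, Theorem 2.1]. They consider uniform interaction, i.i.d. initial states and open-loop controls, so an agent and its copy always take the same action. We need feedback policies and arbitrary initial states. We handle these with the standard maximal coupling [Levin and Peres, 2017, Proposition 4.7] and with copies that are not identically distributed. These tools are known. Our observation is that they shorten the proof while reproducing the published condition on the discount factor exactly.

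**Mean-Field Limits on Networks:** The failure of homogeneous approximations on sparse or clustered networks is recognised in other models. For continuous-time population processes, Sridhar and Kar [2021] give bounds in terms of the spectrum and the Frobenius norm of the interaction matrix. They also illustrate the effect of structured initial states. Our parameter $\theta$ is a variant of their local density. Keliger [2021] characterises the graph sequences on which the homogeneous approximation is valid. Jackson and Lacker [2023] study continuous-time control with doubly stochastic interactions.

## 2 Cooperative MARL with Weighted Interaction

There are $N$ agents, with a finite state space $\mathcal X$ and a finite action space $\mathcal U$. Agent $i$ has state $x_t^i$ and action $u_t^i$ at time $t=0,1,\dots$. The initial states $\boldsymbol x_0$ are fixed. We write $\mathcal P(\cdot)$ for the probability simplex and $\delta_z$ for the point mass at $z$. For an $N\times N$ row-stochastic matrix $A$, put

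$$
\mu_t^{i,A}\triangleq\sum_{j}A(i,j)\,\delta_{x_t^j},\qquad \nu_t^{i,A}\triangleq\sum_{j}A(i,j)\,\delta_{u_t^j}.
$$

The reward $r$ and the transition law $P$ are defined on $\mathcal X\times\mathcal U\times\mathcal P(\mathcal X)\times\mathcal P(\mathcal U)$, with values in $\mathbb R$ and $\mathcal P(\mathcal X)$ respectively. A policy sequence $\boldsymbol\pi$ consists of maps $\pi_t:\mathcal X\times\mathcal P(\mathcal X)\to\mathcal P(\mathcal U)$.

We use one matrix $V$ for the dynamics and another matrix $W$ for the reward. Actions, and then next states, are drawn independently across agents given the past:

$$
u_t^i\sim\pi_t(x_t^i,\mu_t^{i,V}),\qquad x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^{i,V},\nu_t^{i,V}). \tag{1}
$$

For a discount factor $\gamma\in[0,1)$, the value is

$$
v_{\mathrm{MARL}}(\boldsymbol x_0,\boldsymbol\pi)\triangleq\sum_{t\ge0}\gamma^t\,\frac1N\sum_{i}\mathbb E\, r(x_t^i,u_t^i,\mu_t^{i,W},\nu_t^{i,W}).
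$$

Two choices of $V$ matter.

- In the **local model**, $V=W$. This is the model defined in Section 2 of Mondal et al. [2022a].
- In the **global model**, $V(i,j)=1/N$ and $W$ is arbitrary. Policies and transitions then read the unweighted empirical distributions $\mu_t^N,\nu_t^N$.

**Remark 1.** Appendices F–H of the arXiv version of Mondal et al. [2022a] take the conditional law of $u_t^i$ to be $\pi_t(x_t^i,\mu_t^N)$. Appendix G also takes that of $x_{t+1}^i$ to be $P(x_t^i,u_t^i,\mu_t^N,\nu_t^N)$. These identities define the global model and generally fail in the local one. This is where the published proof departs from the published statement.

## 3 Mean-Field Control

Let $\mu_0=\frac1N\sum_i\delta_{x_0^i}$. The mean-field state-action distribution $\lambda_t$, its action marginal $\nu_t$, and the next state distribution are given by

$$
\begin{aligned}
\lambda_t(x,u)&\triangleq\mu_t(x)\,\pi_t(x,\mu_t)(u),\qquad \nu_t\triangleq\sum_x\lambda_t(x,\cdot),\\
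\mu_{t+1}&\triangleq\sum_{x,u}\lambda_t(x,u)\,P(x,u,\mu_t,\nu_t).
\end{aligned}\tag{2}
$$

This flow is deterministic and involves neither matrix. Its value is

$$
v_{\mathrm{MF}}(\mu_0,\boldsymbol\pi)\triangleq\sum_{t\ge0}\gamma^t\sum_{x,u}\lambda_t(x,u)\,r(x,u,\mu_t,\nu_t).
$$

From now on we omit the arguments of both values.

## 4 MFC as an Approximation to MARL with Weighted Interaction

We work under the four assumptions of Mondal et al. [2022a]. Each relation below is required for all values of its arguments.

**Assumption 1.** For some $L_P\ge0$,
$$|P(x,u,\mu,\nu)-P(x,u,\mu',\nu')|_1\le L_P\,[\,|\mu-\mu'|_1+|\nu-\nu'|_1\,].$$

**Assumption 2.** For some vectors $a,b$ and some function $f$,
$$r(x,u,\mu,\nu)=a^T\mu+b^T\nu+f(x,u).$$

Let $M_R$ and $M_F$ be bounds on $|r|$ and $|f|$. Let $L_R$ be a Lipschitz constant of $r$ in the sense of Assumption 1.

**Assumption 3.** For some $L_Q>0$ and all $t$,
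$$|\pi_t(x,\mu)-\pi_t(x,\mu')|_1\le L_Q|\mu-\mu'|_1.$$

**Assumption 4.** The matrices $W$ and $V$ are doubly stochastic.

In both the local and the global model, Assumption 4 is a condition on $W$ alone. Define

$$
\begin{aligned}
S_P&\triangleq(1+L_Q)+L_P(2+L_Q), & C_P&\triangleq2+L_P,\\
S_R&\triangleq M_R(1+L_Q)+L_R(2+L_Q), & C_R&\triangleq|b|_1+M_F.
\end{aligned}
$$

The published theorem asserts that $|v_{\mathrm{MARL}}-v_{\mathrm{MF}}|\le B_N$ whenever $\gamma S_P<1$, where

$$
B_N\triangleq\frac{C_R\sqrt{|\mathcal U|}}{(1-\gamma)\sqrt N}+\frac{\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|}}{\sqrt N}\,\frac{S_RC_P}{S_P-1}\left[\frac1{1-\gamma S_P}-\frac1{1-\gamma}\right]. \tag{3}
$$

Our bound depends on $V$ through

$$
\beta\triangleq\frac1N\sum_i|\mu_0^{i,V}-\mu_0|_1,\qquad \theta\triangleq\frac1N\sum_i\Big(\sum_jV(i,j)^2\Big)^{1/2}.
$$

The first quantity measures how far the initial neighbourhoods are from the population. The second equals $1/\sqrt K$ when every agent weighs $K$ neighbours equally.

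**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\gamma S_P<1$. With $\sigma\triangleq\theta\sqrt{\max\{|\mathcal X|,|\mathcal U|\}}$,*

$$
|v_{\mathrm{MARL}}-v_{\mathrm{MF}}|\le\frac{M_R(1+L_Q)}{1-\gamma S_P}\,\big[\beta+\gamma(1+L_P)\sigma\big].
$$

**Corollary 1.** *In the global model, under the same hypotheses and for every DSM $W$,*

$$
|v_{\mathrm{MARL}}-v_{\mathrm{MF}}|\le\frac{\gamma M_R(1+L_Q)(1+L_P)}{1-\gamma S_P}\sqrt{\frac{\max\{|\mathcal X|,|\mathcal U|\}}{N}}\ \le\ B_N.
$$

*Proof.* Here $\beta=0$ and $\theta=1/\sqrt N$, which gives the first inequality. The second term of (3) equals

$$
\frac{\gamma S_RC_P}{(1-\gamma)(1-\gamma S_P)}\cdot\frac{\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|}}{\sqrt N},
$$

and we have $S_R\ge M_R(1+L_Q)$ and $C_P\ge1+L_P$. ∎

Thus the first term of (3) can be dropped, as can a factor $1/(1-\gamma)$ in the second. In the local model, on the other hand, the error need not tend to zero.

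**Example 1 (the printed statement fails).** Let $N$ be even, let $\mathcal X=\{0,1\}$, and let $\mathcal U$ contain one action. Take

$$
r(x,u,\mu,\nu)=x,\qquad P(x,u,\mu,\nu)(1)=x\,\mu(1).
$$

Split the agents into two equal groups. Let $V=W$, with $W(i,j)=2/N$ within a group and $W(i,j)=0$ across groups. Start one group in state $1$ and the other in state $0$. All assumptions hold with $L_P=L_Q=L_R=M_R=M_F=1$ and $a=b=0$. Then $S_P=5$, so $\gamma=1/10$ is admissible.

An agent in state $1$ sees only agents in state $1$ and stays there. State $0$ is absorbing. Hence the average $N$-agent reward is $1/2$ at all times. Recursion (2) gives $\mu_{t+1}(1)=\mu_t(1)^2$, so the mean-field rewards are $1/2,1/4,1/16,\dots$. Therefore

$$
v_{\mathrm{MARL}}-v_{\mathrm{MF}}\ge\frac\gamma4=\frac1{40},\qquad\text{while}\qquad B_N=\frac{\frac{10}9+\frac{10}3(\sqrt2+1)}{\sqrt N}<\frac{10}{\sqrt N}.
$$

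The printed inequality fails for every even $N\ge160{,}000$. Since there is only one policy, it also fails for the optimal values.

The next result shows that the terms $\beta$ and $\theta$ are needed for every matrix.

**Theorem 2.** *Let $|\mathcal X|,|\mathcal U|\ge2$. For all DSMs $V,W$ and all initial states, there are $P$, $r$ and $\boldsymbol\pi$ satisfying Assumptions 1–3 with $L_P=0$ and $L_Q=M_R=1$ such that*

$$
v_{\mathrm{MARL}}-v_{\mathrm{MF}}\ge\frac\beta2+\frac{\gamma\,\theta}{2\sqrt3\,(1-\gamma)}.
$$

These instances have $S_P=2$. For fixed spaces and fixed $\gamma\in(0,1/2)$, Theorems 1 and 2 therefore show that the worst error with these constants has order exactly $\beta+\theta$. With $K$ equally weighted neighbours, it is at least of order $1/\sqrt K$, however large $N$ is.

Example 1 uses the weights only in the transitions, and the proof of Theorem 2 uses them only in the policy. So the bound $B_N$ fails for general DSMs if either of the two reads the weighted distributions.

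### 4.1 Proof Outline

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendix B. The first proof has three steps.

*Step 1:* Couple each agent to its shadow. The chance that a matched pair separates is controlled by the distance between the distributions the agent sees and $(\mu_t,\nu_t)$.

*Step 2:* On average, that distance is at most twice the fraction of separated pairs, plus $\beta+\sigma$.

*Step 3:* Only separated pairs contribute to the difference in value. Steps 1 and 2 bound their fraction by a linear recursion with ratio $S_P$.

## 5 Conclusion

One coupling proves the $\mathcal O(1/\sqrt N)$ bound of Mondal et al. [2022a] when the interaction matrix acts through an affine reward alone. When the matrix also acts on policies or transitions, that bound is false, and the same coupling gives the correct worst-case order $\beta+\theta$. We have not determined the optimal dependence on $|\mathcal X|$, $|\mathcal U|$ or $1-\gamma S_P$.

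## A Proof of Theorem 1

### A.1 The Coupling

The shadow of agent $i$ starts at $\tilde x_0^i=x_0^i$ and moves by

$$
\tilde u_t^i\sim\pi_t(\tilde x_t^i,\mu_t),\qquad \tilde x_{t+1}^i\sim P(\tilde x_t^i,\tilde u_t^i,\mu_t,\nu_t). \tag{4}
$$

Let $K_t$ be the stochastic matrix whose row $x$ is the law of the state-action pair at time $t$ when the chain (4) starts at $x$. Recursion (2) is the forward equation of this chain started from $\mu_0$. Hence

$$
\mu_0K_t=\lambda_t. \tag{5}
$$

Two distributions $\alpha,\alpha'$ on a finite set can be sampled jointly so that the samples differ with probability $\frac12|\alpha-\alpha'|_1$: put mass $\min\{\alpha(z),\alpha'(z)\}$ on each $(z,z)$, and pair the remaining masses arbitrarily. Couple every draw in (1) with the corresponding draw in (4) in this way, independently across $i$ given the joint past. Each system keeps its own transition law. In particular, the shadows are independent Markov chains.

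Define

$$
\begin{aligned}
p_t&\triangleq\frac2N\sum_i\mathbb P(x_t^i\ne\tilde x_t^i), & m_t&\triangleq\frac1N\sum_i\mathbb E|\mu_t^{i,V}-\mu_t|_1,\\
q_t&\triangleq\frac2N\sum_i\mathbb P\big((x_t^i,u_t^i)\ne(\tilde x_t^i,\tilde u_t^i)\big), & n_t&\triangleq\frac1N\sum_i\mathbb E|\nu_t^{i,V}-\nu_t|_1.
\end{aligned}
$$

If an agent and its shadow have the same state, Assumption 3 shows that their actions differ with conditional probability at most $\frac12L_Q|\mu_t^{i,V}-\mu_t|_1$. If they have the same state and action, Assumption 1 shows that their next states differ with conditional probability at most $\frac12L_P[\,|\mu_t^{i,V}-\mu_t|_1+|\nu_t^{i,V}-\nu_t|_1]$. Adding the pairs that already differ, we get

$$
q_t\le p_t+L_Qm_t,\qquad p_{t+1}\le q_t+L_P(m_t+n_t). \tag{6}
$$

### A.2 Approximation of the Distributions

Let $\tilde\mu_t^i\triangleq\sum_jV(i,j)\delta_{\tilde x_t^j}$. We pass from $\mu_t^{i,V}$ to $\mu_t$ through $\tilde\mu_t^i$ and $\mathbb E\tilde\mu_t^i$:

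$$
\begin{aligned}
\mathbb E|\mu_t^{i,V}-\tilde\mu_t^i|_1&\le2\sum_jV(i,j)\,\mathbb P(x_t^j\ne\tilde x_t^j),\\
\mathbb E|\tilde\mu_t^i-\mathbb E\tilde\mu_t^i|_1&\overset{(a)}\le\Big(|\mathcal X|\sum_x\operatorname{Var}\tilde\mu_t^i(x)\Big)^{1/2}\overset{(b)}\le\Big(|\mathcal X|\sum_jV(i,j)^2\Big)^{1/2},\\
|\mathbb E\tilde\mu_t^i-\mu_t|_1&\overset{(c)}\le|\mu_0^{i,V}-\mu_0|_1.
\end{aligned}
$$

Inequality (a) is Cauchy–Schwarz. For (b), independence of the shadows gives $\operatorname{Var}\tilde\mu_t^i(x)\le\sum_jV(i,j)^2\,\mathbb P(\tilde x_t^j=x)$, which we sum over $x$. For (c), note that $\mathbb E\tilde\mu_t^i$ and $\mu_t$ are the state marginals of $\mu_0^{i,V}K_t$ and $\mu_0K_t$. Neither applying a stochastic matrix nor taking a marginal increases $L_1$ distance.

Add the three lines and average over $i$. Since the columns of $V$ sum to one, this gives the first inequality below. The same three lines with actions in place of the time-$t$ states give the second:

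$$
m_t\le p_t+\sigma+\beta,\qquad n_t\le q_t+\sigma+\beta. \tag{7}
$$

### A.3 Proof of the Theorem

Put $g(x,u)\triangleq a(x)+b(u)+f(x,u)$. This equals $r(x,u,\delta_x,\delta_u)$, so $|g|\le M_R$. By Assumption 2,

$$
\begin{aligned}
\frac1N\sum_ir(x_t^i,u_t^i,\mu_t^{i,W},\nu_t^{i,W})&\overset{(a)}=\frac1N\sum_ig(x_t^i,u_t^i),\\
\sum_{x,u}\lambda_t(x,u)\,r(x,u,\mu_t,\nu_t)&=\sum_{x,u}\lambda_t(x,u)\,g(x,u)\overset{(b)}=\frac1N\sum_i\mathbb E\,g(\tilde x_t^i,\tilde u_t^i).
\end{aligned}
$$

Equality (a) holds because the columns of $W$ sum to one. Equality (b) is (5) together with $\mu_0=\frac1N\sum_i\delta_{x_0^i}$. A matched pair contributes nothing to the difference of the right-hand sides, and any other pair contributes at most $2M_R/N$. Hence

$$
|v_{\mathrm{MARL}}-v_{\mathrm{MF}}|\le M_R\sum_{t\ge0}\gamma^tq_t. \tag{8}
$$

Set $\epsilon_0\triangleq\beta$ and $\epsilon_t\triangleq\beta+\sigma$ for $t\ge1$, and let $d_t\triangleq p_t+\epsilon_t$. Then $d_0=m_0=\beta$. With (7), this gives $m_t\le d_t$ and $n_t\le q_t+\epsilon_{t+1}$ for all $t\ge0$. Substituting into (6),

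$$
\begin{aligned}
q_t+\epsilon_t&\le(1+L_Q)\,d_t,\\
d_{t+1}&\le(1+L_P)(q_t+\epsilon_{t+1})+L_Pd_t\le S_Pd_t+(1+L_P)(\epsilon_{t+1}-\epsilon_t),
\end{aligned}
$$

because $S_P=(1+L_P)(1+L_Q)+L_P$. The increment $\epsilon_{t+1}-\epsilon_t$ is $\sigma$ at $t=0$ and zero afterwards. So $d_t\le S_P^t\beta+S_P^{t-1}(1+L_P)\sigma$ for $t\ge1$, and

$$
\sum_{t\ge0}\gamma^tq_t\le(1+L_Q)\sum_{t\ge0}\gamma^td_t\le(1+L_Q)\,\frac{\beta+\gamma(1+L_P)\sigma}{1-\gamma S_P}.
$$

Together with (8), this proves the theorem. ∎

## B Proof of Theorem 2

Label two states and two actions by $0$ and $1$. Let $P$ be constant and equal to $\rho\triangleq\frac12(\delta_0+\delta_1)$. Then $L_P=0$, and $\mu_t=\rho$ for all $t\ge1$ under any policy. Let the reward be $1$ for action $1$ and $0$ otherwise. Let $\pi_t(x,\mu)$ choose action $1$ with probability $\frac12|\mu-\mu_t|_1$, and action $0$ otherwise. The triangle inequality gives Assumption 3 with $L_Q=1$.

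The mean-field system never chooses action $1$. With $m_t$ as in Appendix A.1,

$$
v_{\mathrm{MF}}=0,\qquad v_{\mathrm{MARL}}=\frac12\sum_{t\ge0}\gamma^tm_t,\qquad m_0=\beta.
$$

For $t\ge1$ the states $x_t^j$ are i.i.d. with law $\rho$, and

$$
|\mu_t^{i,V}-\rho|_1=|Z_i|,\qquad Z_i\triangleq\sum_jV(i,j)(2x_t^j-1).
$$

We use the usual fourth-moment proof of Khintchine's inequality. With $s_i^2\triangleq\sum_jV(i,j)^2$, expansion gives $\mathbb EZ_i^2=s_i^2$ and $\mathbb EZ_i^4\le3s_i^4$. By Hölder's inequality, $\mathbb EZ_i^2\le(\mathbb E|Z_i|)^{2/3}(\mathbb EZ_i^4)^{1/3}$, so $\mathbb E|Z_i|\ge s_i/\sqrt3$. Averaging over $i$ gives $m_t\ge\theta/\sqrt3$ for $t\ge1$, and summing over $t$ completes the proof. ∎
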